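# A short proof of the d-orientation alternative for nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao proved that, for a continuous function $f$ and a vector $d>0$, either the complementarity problem (CP) of $f$ is solvable or $f$ has a d-orientation sequence. We obtain this theorem from one application of Brouwer's theorem to an explicit self-map of a cube. No variational inequality, projection theorem, optimality condition or homotopy is used. We also shorten the proof of Zhao's existence result for continuous, strictly feasible $P_*$-mappings.

*Keywords:* Complementarity problems; d-orientation sequence; Brouwer's theorem; $P_*$-mapping

## 1. Introduction

Given a continuous function $f:\mathbb{R}^n\to\mathbb{R}^n$, the complementarity problem (CP) asks for a vector $x$ with

$$x\geqslant 0,\qquad f(x)\geqslant 0,\qquad x^{\mathrm T}f(x)=0. \tag{1}$$

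One way to prove solvability is to show that an unsolvable problem produces an unbounded family of points of a special form, and then to rule such families out. The exceptional sequences of Smith [11] and the exceptional families of Isac et al. [5] serve this purpose. Zhao [12] introduced *d-orientation sequences*, which consist of solutions of the CPs of $f+\mu d$, where $d>0$ is fixed and $\mu>0$ varies. His main result [12, Theorem 2.1] says that such a sequence exists whenever (1) has no solution.

The perturbation $f+\mu d$ is older. The closest earlier work is that of Eaves [1], who extended Lemke's existence theorem to nonlinear functions by means of Browder's theorem on continua of fixed points. That approach also gives connectedness information, which is not part of Zhao's theorem and is not claimed here. Related results are due to Karamardian [6] and Kojima [7], and a simplicial approach to Fisher and Gould [2].

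The proof in [12] has four steps. The Hartman–Stampacchia theorem [3] solves a variational inequality on the simplex $K_r=\{x\geqslant 0: d^{\mathrm T}x\leqslant r\}$. A localization lemma places the solution on the face $d^{\mathrm T}x=r$. The solution is then expressed as the minimizer of a projection problem. Finally, the Karush–Kuhn–Tucker theorem supplies $\mu$ as a multiplier.

In this paper we define $\mu$ in advance, by a formula in $x$, so that the required relations are exactly the fixed point equations of a self-map of a cube. This replaces all four steps. The only result we quote is **Brouwer's theorem**: *every continuous map of a nonempty compact convex subset of $\mathbb{R}^n$ into itself has a fixed point.* The usual proof of the first step above already needs this theorem.

Section 2 proves the alternative. Section 3 treats its principal application in [12], which concerns $P_*$-mappings.

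## 2. The general existence theorem

We fix a vector $d\in\mathbb{R}^n$ with positive components and write $\mathbb{R}^n_+$ for the nonnegative orthant.

**Definition 2.1** ([12]). A family $\{x^r\}_{r>0}\subset\mathbb{R}^n_+$ is a *d-orientation sequence* of $f$ if $\|x^r\|\to\infty$ as $r\to\infty$ and there are numbers $\mu^r>0$ such that, for all $r$ and $i$,

$$f_i(x^r)=-\mu^r d_i\quad\text{if } x^r_i>0, \tag{2a}$$

$$f_i(x^r)\geqslant-\mu^r d_i\quad\text{if } x^r_i=0. \tag{2b}$$

**Theorem 2.1** ([12]). *Let $f:\mathbb{R}^n\to\mathbb{R}^n$ be continuous and let $d>0$. Then the CP* (1) *has a solution or $f$ has a d-orientation sequence.*

**Proof.** Suppose that (1) has no solution, and fix $r>0$. Define the continuous functions

$$\mu(x)=\max\Big\{0,\ \max_{1\leqslant i\leqslant n}\frac{x_i-f_i(x)-r}{d_i}\Big\},\qquad T_i(x)=\max\{0,\ x_i-f_i(x)-\mu(x)d_i\}. \tag{3}$$

By the choice of $\mu(x)$,

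$$0\leqslant T_i(x)\leqslant r\ \text{ for all } i,\qquad\text{and}\qquad T_i(x)=r\ \text{ for some } i \text{ if } \mu(x)>0. \tag{4}$$

Thus $T=(T_1,\dots,T_n)$ maps the cube $[0,r]^n$ into itself, and by Brouwer's theorem it has a fixed point $x^r$ there. With $\mu^r=\mu(x^r)$, the fixed point equations read

$$x_i^r=\max\{0,\ x_i^r-f_i(x^r)-\mu^r d_i\},\qquad i=1,\dots,n.$$

This is (2a) when $x_i^r>0$ and (2b) when $x_i^r=0$. If $\mu^r$ were zero, $x^r$ would solve (1). Hence $\mu^r>0$, and (4) gives $\max_i x_i^r=r$. So $\|x^r\|\to\infty$ as $r\to\infty$, and $\{x^r\}$ is a d-orientation sequence. $\square$

**Corollary 2.1.** *If $f$ is continuous and has no d-orientation sequence for some $d>0$, then* (1) *is solvable.*

The rest of this section comments on the proof and is not needed for it.

**Remark 2.1.** Several ingredients are classical. Writing a CP as $x=\max\{0,x-f(x)\}$ is standard (cf. [1]). Forcing a map back into a bounded set, and asking whether the correction is active at a fixed point, is the idea of Schaefer's proof of the Leray–Schauder principle [10], where the correction is radial. A shift followed by a positive part occurs in the Euclidean projection onto a simplex [4]. The least shift along a fixed direction that brings a vector below a given bound is familiar in vector optimization [9]. Our contribution is their combination (3), which we have not seen used for this theorem.

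The next example shows that one cannot get the same effect by moving the variational inequality of [12] from a simplex to a cube.

**Example 2.1.** Let $f(x)\equiv(-1,-2)^{\mathrm T}$ and $d=(1,1)^{\mathrm T}$, so that (1) has no solution. The only $x\in[0,r]^2$ with $(y-x)^{\mathrm T}f(x)\geqslant0$ for all $y\in[0,r]^2$ is $(r,r)^{\mathrm T}$. It violates (2a), because the two upper bounds carry different multipliers. The map (3) uses one shift for all coordinates. It has the fixed point $x^r=(0,r)^{\mathrm T}$, which satisfies (2a) and (2b) with $\mu^r=2$.

**Remark 2.2.** The points constructed in [12] satisfy $d^{\mathrm T}x^r=r$, whereas ours satisfy $\max_i x_i^r=r$. Neither normalization is part of the theorem, and our argument gives the former as well. Replace $\mu$ in (3) by

$$\mu(x)=\max\Big\{0,\ \max_{\emptyset\neq S\subseteq\{1,\dots,n\}}\frac{\sum_{i\in S}d_i(x_i-f_i(x))-r}{\sum_{i\in S}d_i^2}\Big\}.$$

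The number $d^{\mathrm T}T(x)$ is the largest of the sums $\sum_{i\in S}d_i(x_i-f_i(x)-\mu(x)d_i)$, the empty sum included. Hence $d^{\mathrm T}T(x)\leqslant r$, with equality if $\mu(x)>0$. The proof then goes through with $K_r$ in place of the cube.

**Remark 2.3.** A tool as strong as Brouwer's theorem cannot be avoided, since Theorem 2.1 quickly gives back the case that we used. Let $g:[0,1]^n\to[0,1]^n$ be continuous, and put

$$\pi_i(x)=\min\{1,\max\{0,x_i\}\},\qquad f(x)=x-g(\pi(x)).$$

If $x_i>1$, then $f_i(x)>0$, which is incompatible with (2a). So $f$ has no d-orientation sequence, and (1) has a solution $x$. If $x_i>0$, then $f_i(x)=0$. If $x_i=0$, then $0\leqslant f_i(x)=-g_i(\pi(x))\leqslant0$. Thus $x=g(\pi(x))\in[0,1]^n$, and therefore $x=g(x)$.

## 3. $P_*$-complementarity problems

We now turn to the existence theorem of [12, Section 4]. Its proof there passes to subsequences with fixed extremal indices and reaches a contradiction in the limit. A direct bound is enough.

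**Definition 3.1** ([12]). A function $f:\mathbb{R}^n\to\mathbb{R}^n$ is a *$P_*$-mapping* if there is a constant $\gamma\geqslant0$ such that, for all $x,y\in\mathbb{R}^n$, the numbers $a_i=(x_i-y_i)(f_i(x)-f_i(y))$ satisfy

$$-\min_{1\leqslant i\leqslant n}a_i\leqslant(1+\gamma)\sum_{i=1}^n\max\{0,a_i\}. \tag{5}$$

**Theorem 3.1** ([12]). *Let $f$ be a continuous $P_*$-mapping, and suppose that $f(u)>0$ for some $u\in\mathbb{R}^n_+$. Then, for every $d>0$, the function $f$ has no d-orientation sequence. Consequently* (1) *has a solution.*

**Proof.** Choose $C$ such that $f_i(u)\leqslant Cf_k(u)$ and $d_i\leqslant Cd_k$ for all $i,k$. Let $x\geqslant0$ and $\mu>0$ satisfy (2a) and (2b), and put $v=f(u)+\mu d$. Then $0<v_i\leqslant Cv_k$ for all $i,k$.

We have $f_i(x)-f_i(u)=-v_i$ if $x_i>0$, and $f_i(x)-f_i(u)\geqslant-v_i$ if $x_i=0$. In both cases

$$a_i:=(x_i-u_i)(f_i(x)-f_i(u))\leqslant v_i(u_i-x_i). \tag{6}$$

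In particular, $\max\{0,a_i\}\leqslant v_iu_i$. By (6) and (5), for every $k$,

$$v_k(x_k-u_k)\leqslant-a_k\leqslant(1+\gamma)\sum_{i=1}^n v_iu_i\leqslant(1+\gamma)\,Cv_k\sum_{i=1}^n u_i.$$

Hence $0\leqslant x_k\leqslant u_k+(1+\gamma)C\sum_i u_i$. This bound does not depend on $\mu$, so no d-orientation sequence exists, and Corollary 2.1 applies. $\square$

**Remark 3.1.** Inequality (6) is inequality (16) of [12], and only the argument after it is changed. Bounding a point by comparison with a strictly feasible one is a familiar device in the interior-point theory of $P_*$-matrices [8].
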